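\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ob}{\boldsymbol{\omega}}
\newcommand{\tb}{\boldsymbol{\theta}}
\newcommand{\Phib}{\boldsymbol{\Phi}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\nuh}{\widehat{\nu}}
\newcommand{\ft}[1]{\widetilde{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inn}[1]{\langle#1\rangle}
\newcommand{\Er}{{\tt Er}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
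\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf\LARGE On Keeping the Random Features With the Largest Leverage Scores: Spectral Gaps and a Sharp Threshold for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical leverage scores can shrink a pool of random features without looking at labels. Shahrampour and Kolouri observed that {\it keeping} the features with the largest scores works better in experiments than {\it sampling} from the scores, but their theory covers only sampling. We determine how far a guarantee can be extended to the first rule for the Gaussian kernel. For input densities proportional to $e^{-V(\norm{\xb})}$, under a regularity condition on $V$, we prove that the rule deletes a whole band of low frequencies, and that it is consistent if and only if $\int^\infty V(t)t^{-2}dt$ diverges. When the integral converges, every predictor built on the retained features has constant excess risk, even if $99\%$ of the pool is retained. For exponential tails, the error decays as a power of the allowed coefficient norm, and we find the exponent exactly. In a one-dimensional example with the pool ratio of the original experiments, the retained features miss $97\%$ of the energy of a single Gaussian bump, whereas the error of plain Monte Carlo features tends to zero.
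\end{abstract}

\section{Introduction}
Kernel methods describe nonlinear input-output relationships through convex optimization, at a cost that grows quickly with the number of samples. Random features reduce this cost by replacing the kernel with an average over finitely many random basis functions \cite{rr07,rr08}. Every basis function must be evaluated at training time and at test time, so one would like to use few of them.

A standard way to save features is to choose them according to the data. Sampling in proportion to {\it leverage scores} brings their number down to about the degrees of freedom of the problem \cite{bach,rudi,avron,sun,li}. The exact scores depend on the unknown input distribution. In practice, one draws a pool of $M_0$ candidates, computes their scores on $N_0$ unlabeled inputs, and resamples $M$ of them. Shahrampour and Kolouri \cite{sk} studied the out-of-sample error of this procedure for Lipschitz losses.

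The best unsupervised method in the experiments of \cite{sk} is a different one. It skips the resampling and retains the $M$ candidates with the largest scores, with $M_0=10M$. This rule outperforms both Monte Carlo and leverage score sampling on their datasets, and it comes close to the supervised methods of \cite{sinha,eerf}. It has no accompanying theorem. Can a vanishing bound on the excess risk be proved for it?

There are two {\it obstacles} to answering this question. (i) The output depends on the order of the scores. Estimates up to constant factors, which are enough for sampling, do not determine this order. (ii) Fourier features are highly redundant. On a bounded domain, the frequencies in any open set already span a dense subspace, so even a very biased selection need not lose anything.

In this paper, we overcome both obstacles for the Gaussian kernel. We first compute the empirical scores with their sharp leading constant, in a regime that includes the parameters $N_0=N$, $\lambda=1/N$ and $M_0=o(N)$ of \cite{sk}. It follows that the rule acts as a high-pass filter (Theorem \ref{gap}). Whether the missing band can be recovered depends on the tails of the input distribution, and the exact criterion is the divergence of a logarithmic integral (Theorem \ref{threshold}). On one side of this threshold, every rule that retains a fixed fraction of the pool is consistent. On the other side, keeping the largest scores has constant excess risk, however the coefficients are trained. For exponential tails we give matching upper and lower bounds on the exponent that relates the error to the coefficient norm (Theorem \ref{critical}). The proofs combine a localization argument for the scores with classical results of Ingham and Beurling on functions with a spectral gap.

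\section{Problem Formulation}
\paragraph{Preliminaries} We write $[N]=\{1,\ldots,N\}$, $\norm{\cdot}$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$ in $\R^d$, and $|B_R|$ for its volume. The input distribution and its density are both denoted by $p$. The norm of $L^q(p)$ is $\norm{\cdot}_{q,p}$, and the inner product of $L^2(p)$ is $\inn{\cdot,\cdot}_p$. The norms $\norm{\cdot}_q$ and integrals without a stated measure refer to Lebesgue measure. The Fourier transform of a measure or function $\mu$ is $\ft{\mu}(\ob)=\int e^{i\ob^\top\xb}d\mu(\xb)$, and $\sinc t=(\sin t)/t$. Hats mark empirical quantities. Positive constants $c,C$ may change from line to line.

\subsection{Random Features and Empirical Leverage Scores}
A feature is indexed by $\xi=(\ob,b)$ and equals $\phi_\xi(\xb)=\cos(\ob^\top\xb+b)$. The frequency $\ob$ has the standard Gaussian density $\tau$ on $\R^d$, and the phase $b$ is independent and uniform on $[0,2\pi)$. With $\nu$ denoting the law of $\xi$, the kernel is
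$$
k(\xb,\xb')=\int\phi_\xi(\xb)\phi_\xi(\xb')d\nu(\xi)=\tfrac12e^{-\norm{\xb-\xb'}^2/2}.
$$
Other bandwidths are obtained by rescaling the inputs.

Let $\xi_1,\ldots,\xi_{M_0}$ be an i.i.d. pool from $\nu$, and let $\xb_1,\ldots,\xb_{N_0}$ be an independent i.i.d. sample from $p$. Their empirical measures are $\nuh$ and $\ph$. Define $\Phib\in\R^{M_0\times N_0}$ by $[\Phib]_{mn}=\phi_{\xi_m}(\xb_n)/\sqrt{M_0N_0}$. The empirical leverage scores are the diagonal entries of
\begin{align}\label{Q}
\mathbf{Q}=\Phib\Phib^\top(\Phib\Phib^\top+\lambda\mathbf{I})^{-1}.
\end{align}
Since $\mathbf{Q}=\Phib(\Phib^\top\Phib+\lambda\mathbf{I})^{-1}\Phib^\top$, we have $M_0[\mathbf{Q}]_{mm}=\sh(\xi_m)$, where
\begin{align}\label{var}
\sh(\xi)=\sup_{0\neq h\in L^2(\ph)}\frac{\inn{h,\phi_\xi}_{\ph}^2}{D(h)},\qquad
D(h)=\int\inn{h,\phi_{\xi'}}_{\ph}^2\,d\nuh(\xi')+\lambda\norm{h}_{2,\ph}^2.
\end{align}
Replacing $(\ph,\nuh)$ by $(p,\nu)$ gives the population score $s(\xi)=\inn{\phi_\xi,(\Sigma+\lambda I)^{-1}\phi_\xi}_p$ of \cite{bach}, where $\Sigma$ is the integral operator of $k$ on $L^2(p)$.

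\subsection{Selection Based on the Largest Scores}
Algorithm \ref{top} is the rule called ELSS Algorithm 2 in \cite{sk}.

\begin{algorithm}[h]
\caption{Selection of the largest empirical leverage scores \cite{sk}}\label{top}
{\bf Input:} Unlabeled inputs $\{\xb_n\}_{n=1}^{N_0}$, integers $M<M_0$, and $\lambda>0$.
\begin{algorithmic}[1]
\STATE Draw the pool $\xi_1,\ldots,\xi_{M_0}$ from $\nu$.
\STATE Compute the matrix $\mathbf{Q}$ in \eqref{Q}.
\STATE Let $S\subset[M_0]$ index the $M$ largest diagonal entries of $\mathbf{Q}$, breaking ties arbitrarily.
\end{algorithmic}
{\bf Output:} The retained features $\{\phi_{\xi_m}\}_{m\in S}$.
\end{algorithm}

\subsection{Supervised Learning With the Retained Features}
We use noiseless outputs $y=f(\xb)$, with a target of the form
\begin{align}\label{target}
f(\xb)=\int\cos(\ob^\top\xb)\beta(\ob)\tau(\ob)d\ob,\qquad \beta:\R^d\to(0,1]\ \text{even and continuous}.
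\end{align}
Such targets belong to the reproducing kernel Hilbert space of $k$. The choice $\beta\equiv\frac12$ gives the bump $k(\mathbf{0},\cdot)$. For $q\in\{1,2\}$ and $F\in(0,\infty]$, define
\begin{align}\label{Er}
\Er_q(F)\triangleq\inf\Big\{\Big\lVert f-\sum_{m\in S}\theta_m\phi_{\xi_m}\Big\rVert_{q,p}:\ \norm{\tb}\leq F/\sqrt{M}\Big\}.
\end{align}
Thus $\Er_1(F)$ is the smallest excess risk available under the absolute loss, which is $1$-Lipschitz, and $\Er_2(F)^2$ is its counterpart for the quadratic loss. We always have $\Er_1\leq\Er_2$. The analyses in \cite{bach,sk} use a constant $F$. A lower bound on $\Er_q(\infty)$ applies to every training method and to any number of labels. We call the selection {\it consistent} if $\Er_2(\infty)\to0$ in probability.

\begin{remark}\label{easy}(Monte Carlo baseline)
The targets \eqref{target} are easy for $M$ features drawn from $\nu$. The coefficients $\theta_m=2\beta(\ob_m)\cos(b_m)/M$ satisfy $\norm{\tb}\leq2/\sqrt M$ and give an unbiased estimate of $f$ with mean squared error at most $2/M$. Moreover, when $p$ is symmetric and $\ft{p}>0$, the choice $\beta=\ft{p}/2$ gives the kernel mean of $p$. Its root mean square distance to $\frac1N\sum_{n=1}^Nk(\xb_n,\cdot)$, a function in the comparison class of \cite{sk}, is at most $1/\sqrt N$.
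\end{remark}

\section{Theoretical Guarantees}
We use one assumption on the inputs and one on the sizes.

\begin{assumption}\label{A1}
The input density is $p(\xb)\propto\exp(-V(\norm{\xb}/L))$ on $\R^d$, with a scale $L>0$. Here $V(0)=0$, $V(1)>0$, the function $V(t)/t$ is non-increasing, and $V(t)/t^\gamma$ is non-decreasing for some $\gamma\in(0,1]$.
\end{assumption}
The Laplace distribution corresponds to $V(t)=t$, and stretched exponentials correspond to $V(t)=t^\gamma$. Every admissible $V$ is continuous, strictly increasing and subadditive, and $p$ has moments of all orders.

\begin{assumption}\label{A2}
The dimension, $p$ and $f$ are fixed while $N_0\to\infty$. Moreover, $M/M_0\to\alpha\in(0,1)$ and $M\geq(\log N_0)^{2(d+2)^2/\gamma}$.
\end{assumption}

\begin{definition}(Cutoff frequency)
The cutoff $a>0$ is defined by $\P(\norm{\ob}>a)=\alpha$, where $\ob$ has density $\tau$.
\end{definition}

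\begin{theorem}\label{gap}(Spectral gap)
Let Assumptions \ref{A1}--\ref{A2} hold, and fix $A\geq1$ and $\delta\in(0,a/2)$. There is $\lambda_0>0$ such that, with probability tending to one, simultaneously for all $\lambda\in[N_0^{-A},\lambda_0]$, Algorithm \ref{top} retains no feature with
$$
\delta\leq\norm{\ob}\leq a-\delta.
$$
If $V(t)=t^\gamma$ and $L\geq L_0(d,\gamma,\alpha,\delta,A)$, one can take $\lambda_0=A$.
\end{theorem}

Our main result says exactly when this gap prevents learning.

\begin{theorem}\label{threshold}(Threshold for consistency)
Let Assumptions \ref{A1}--\ref{A2} hold, let $f$ be as in \eqref{target}, and fix $A\geq1$.
\begin{enumerate}
\item[(i)] If $\int_1^\infty V(t)t^{-2}dt<\infty$, there are $c,\lambda_0>0$ such that, with probability tending to one,
$$
\Er_1(\infty)\geq c\qquad\text{for all }\lambda\in[N_0^{-A},\lambda_0].
$$
\item[(ii)] If $\int_1^\infty V(t)t^{-2}dt=\infty$, then $\Er_2(\infty)\to0$ in probability, uniformly in $\lambda>0$.
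\end{enumerate}
More generally, the conclusion of (ii) holds for every rule that retains a fixed fraction of a growing pool, every $f\in L^2(p)$, and every input distribution with
\begin{align}\label{logint}
\int_1^\infty t^{-2}\log\P(\norm{\xb}\geq t)\,dt=-\infty.
\end{align}
\end{theorem}

{\bf Interpretation:} At resolution $\lambda$, the data fill a ball $B_R$ whose radius grows as $\lambda$ decreases and $N_0$ increases. Lemma \ref{weyl} shows that on every fixed annulus of frequencies,
$$
\sh(\ob,b)=(1+o(1))\frac{|B_R|}{(2\pi)^d\tau(\ob)}.
$$
A feature therefore has a large score when its frequency is rare. Sampling from the scores spreads the frequencies evenly over the annulus. Ranking by the scores removes the frequencies that carry most of the kernel. If the input tails are light, the Fourier transform of a residual $hp$ is determined by its values on any set of positive measure, and the retained frequencies can stand in for the missing ones. If the integral converges, some residual has its whole spectrum inside the gap, and no retained feature is correlated with it.

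\begin{example}
Take $\lambda=1/N_0$ and $V(t)=t/\log^r(t_0+t)$, where $r\geq0$ and $t_0$ is large enough for Assumption \ref{A1}. Algorithm \ref{top} is consistent for $r\leq1$ and inconsistent for $r>1$. It is inconsistent for $V(t)=t^\gamma$ with any $\gamma<1$. These statements hold in every dimension, at every bandwidth, and for every $\alpha\in(0,1)$.
\end{example}

The error in Theorem \ref{threshold}(i) can be nearly that of the zero predictor, and a grid search over $\lambda$ need not reduce it.

\begin{corollary}\label{floor}
Let Assumptions \ref{A1}--\ref{A2} hold with $V(t)=t^\gamma$ and $\gamma<1$. Let $f=k(\mathbf{0},\cdot)$, and fix $A\geq1$ and $\varepsilon>0$. If $L$ is large enough, then with probability tending to one,
$$
\Er_2(\infty)^2\geq\big(\P(\norm{\ob}<\sqrt2\,a)-\varepsilon\big)\norm{f}_{2,p}^2\qquad\text{for all }\lambda\in[N_0^{-A},A].
$$
\end{corollary}

On the consistent side, the missing band is rebuilt by cancellation among the retained features, which takes large coefficients. For exponential tails we determine how large.

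\begin{theorem}\label{critical}(Exact exponent)
Let Assumptions \ref{A1}--\ref{A2} hold with $V(t)=t$. Let $f$ be as in \eqref{target}, let $q\in\{1,2\}$, and let $\lambda\to0$ with $\lambda\geq N_0^{-A}$ for a fixed $A\geq1$. For each finite $F$, the error $\Er_q(F)$ converges in probability to a number $\mathcal{E}_q(F)$. As $F\to\infty$,
$$
\mathcal{E}_q(F)=F^{-\kappa_q+o(1)},\qquad\kappa_q=\frac{\pi}{2\arctan\sinh(\pi qLa/2)}-1.
$$
In particular, no constant bound on $F$ gives vanishing excess risk.
\end{theorem}

Bounded inputs satisfy \eqref{logint}. However, the necessary coefficients can be exponentially large in the ratio of the diameter to the bandwidth.

\begin{proposition}\label{bounded}
There are $c,R_0>0$, depending only on $d$ and $\alpha$, with the following property. Let $p$ be uniform on $B_R$ for an even integer $R\geq R_0$, let $f=k(\mathbf{0},\cdot)$, and let $N_0,M\to\infty$ with $M/M_0\to\alpha$. With probability tending to one,
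$$
\Er_1(e^{cR})\geq c\norm{f}_{1,p}\qquad\text{for all }\lambda\in[e^{-R},R^{-(d+1)^2}].
$$
\end{proposition}

All proofs are given in the Appendix.

\begin{remark}(Scope)
Our results concern a fixed dimension and bandwidth and a growing number of features. They do not contradict the experiments of \cite{sk}, where $M\leq100$ and $d$ is between $58$ and $178$. They show that these experiments cannot be backed by a vanishing risk bound under boundedness of the features and Lipschitz continuity of the loss alone. The lower bounds do not cover values of $\lambda$ smaller than every power of $1/N_0$.
\end{remark}

\section{Related Literature}
{\bf Sampling from leverage scores:} Risk bounds for this approach appear in \cite{bach,rudi,avron,sun,li,sk}. They rest on the fact that importance weights preserve the kernel in expectation, a property that Algorithm \ref{top} gives up by design. We are not aware of an earlier consistency or inconsistency theorem for that algorithm.

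{\bf Deterministic selection:} The closest guarantees are those of Papailiopoulos, Kyrillidis and Boutsidis \cite{pkb} for rank-$k$ leverage scores and of McCurdy \cite{mccurdy} for ridge leverage scores. Both retain the top columns of a matrix until the discarded scores sum to less than a small constant. In our setting the sum of the discarded scores diverges as $\lambda\to0$, by Lemma \ref{weyl}, so these results do not apply. For the pruning of training {\it examples}, Ayed and Hayou \cite{ayed} showed that score-based rules can fail because they delete a region of the data space. A deleted region of {\it frequencies} can sometimes be recovered, and Theorem \ref{threshold} identifies when.

{\bf Pointwise estimates of the scores:} Avron et al. \cite{avron} and Erd\'elyi, Musco and Musco \cite{emm} bound Fourier leverage scores in order to design sampling distributions. Their bounds do not identify the leading constant. Pauwels, Bach and Vert \cite{pbv} obtain exact asymptotics of population scores for Sobolev-type kernels and show that the score of a point decreases with the density around it. With inputs and frequencies exchanged, their result concerns inputs with polynomial tails, and it suggests the high-pass effect. Lemma \ref{weyl} treats the scores that are actually computed, with random phases, a finite sample and a finite pool, both of which may be much smaller than $1/\lambda$. Its use of a peaked multiplier is borrowed from the theory of Christoffel functions \cite{mnt}.

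{\bf Spectral gaps and analytic continuation:} The role of the logarithmic integral in Fourier uniqueness is classical \cite{koosis}. We use Ingham's product construction \cite{ingham} and Beurling's uniqueness theorem. Power laws given by harmonic measure are also familiar from the stability theory of analytic continuation \cite{trefethen,gh}. Our contribution is to show that Algorithm \ref{top} leads to these problems, and to derive its threshold and its exponent from them.

\section{Numerical Evaluations}
Table \ref{tab} evaluates our closed-form expressions for $d=1$. It involves no simulation. The missed energy is the fraction $\P(|\omega|<\sqrt2a)$ in Corollary \ref{floor}. The exponents are those of Theorem \ref{critical} for Laplace inputs standardized to unit variance, that is, $L=1/\sqrt2$.

\begin{table}[h]
\caption{Cutoff, missed energy and exponents for three pool ratios.}\label{tab}
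\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$M_0/M$ & $a$ & Missed energy & $\kappa_1$ & $\kappa_2$\\ \hline
2 & 0.674 & 0.660 & 1.285 & 0.389\\ \hline
10 & 1.645 & 0.980 & 0.255 & 0.034\\ \hline
100 & 2.576 & 0.9997 & 0.078 & 0.004\\ \hline
\end{tabular}
\end{table}

{\bf Sensitivity to the pool ratio:} A larger pool widens the gap and worsens every entry. At the ratio $10$ used in \cite{sk}, balancing $\mathcal{E}_1(F)$ against the usual estimation term $F/\sqrt N$ gives about $N^{-0.10}$. The same calculation gives $N^{-1/2}$ for Monte Carlo features, by Remark \ref{easy}.

{\bf Concluding remarks:} A feature has a small leverage score when other features in the pool can replace it. Discarding all such features at once also discards their replacements. For Gaussian Fourier features and the inputs of Assumption \ref{A1}, the logarithmic integral decides whether this loss is permanent. It remains open to describe the rule when the dimension is comparable to the number of features, which is where it was observed to work well.

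\section{Appendix}

\subsection{The empirical scores for small $\lambda$}
Let $d_{\rm BL}(\nuh,\nu)$ be the supremum of $|\int G\,d(\nuh-\nu)|$ over $1$-Lipschitz functions $G$ with $|G|\leq1$. The following lemma is deterministic.

\begin{lemma}\label{weyl}
Fix $0<\delta<T$, $K>0$ and $\varepsilon\in(0,1/3)$. Suppose that an integer $R$ and a number $\lambda\geq e^{-KR}$ satisfy:
\begin{enumerate}
\item[(C1)] $\ph(J)\geq\lambda$ for every cube $J$ of the grid of side $R^{-d}$ that meets $B_{(1-\varepsilon)R}$;
\item[(C2)] $\ph(\norm{\xb}>(1+\varepsilon)R)\leq\lambda/R$;
\item[(C3)] $d_{\rm BL}(\nuh,\nu)\leq R^{-d-2}$.
\end{enumerate}
Then every $\xi_0=(\ob_0,b_0)$ with $\delta\leq\norm{\ob_0}\leq T$ satisfies
$$
(1-\varepsilon)^d-o(1)\leq\frac{(2\pi)^d\tau(\ob_0)}{|B_R|}\,\sh(\xi_0)\leq(1+3\varepsilon)^d+o(1),
$$
where $o(1)\to0$ as $R\to\infty$, at a rate depending only on $d,\delta,T,K,\varepsilon$.
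\end{lemma}

\begin{proof}
Let $\mu$ be a finite real measure supported in $B_{2R}$. Then $\int\phi_\xi d\mu=\re(e^{ib}\ft\mu(\ob))$. Bernstein's inequality for functions of exponential type, applied on lines, shows that $\ft\mu$ is $2R\norm{\ft\mu}_\infty$-Lipschitz. Hence $(\int\phi_\xi d\mu)^2$ is bounded by $\norm{\ft\mu}_\infty^2$ and is $CR\norm{\ft\mu}_\infty^2$-Lipschitz in $\xi$. Using (C3) and averaging over the phase, we get
\begin{align}\label{quad}
\left|\int\Big(\int\phi_\xi d\mu\Big)^2d\nuh(\xi)-\frac12\int|\ft\mu|^2\tau\right|\leq CR^{-d-1}\norm{\ft\mu}_\infty^2.
\end{align}
Also, by scaling and the Riemann--Lebesgue lemma, uniformly in $\xi_0$,
\begin{align}\label{half}
\int_{B_t}\phi_{\xi_0}^2=\big(\tfrac12+o(1)\big)|B_t|\qquad\text{as }t\to\infty.
\end{align}

{\it Lower bound.} Let $B'=B_{(1-\varepsilon)R}$ and $u=\phi_{\xi_0}\mathbf{1}_{B'}$. Set $h=(\int_Ju)/\ph(J)$ on each cube $J$ in (C1), and $h=0$ elsewhere. Let $\mu=h\ph$. The measure $\mu$ is obtained by moving the mass of $u$ within each cube, so
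$$
\norm{\ft\mu}_\infty\leq|B'|,\qquad|\ft\mu(\ob)-\ft u(\ob)|\leq\sqrt dR^{-d}\norm{\ob}\,|B'|\leq C\norm{\ob}.
$$
By \eqref{half}, it follows that $\inn{h,\phi_{\xi_0}}_{\ph}=(\frac12+o(1))|B'|$. By (C1),
$$
\lambda\norm{h}_{2,\ph}^2\leq\sum_J\Big(\int_Ju\Big)^2\leq R^{-d^2}|B'|\leq C.
$$
The function $\ft u$ is a combination of the translates of $\ft{\mathbf{1}_{B'}}$ by $\pm\ob_0$. By scaling, the integral of $|\ft u|^2$ outside any fixed neighborhood of $\pm\ob_0$ is $o(R^d)$. Plancherel's identity and \eqref{half} therefore give
$$
\int|\ft u|^2\tau=\big(\tfrac12+o(1)\big)(2\pi)^d\tau(\ob_0)|B'|.
$$
The same holds for $\ft\mu$, because $\int|\ft\mu-\ft u|^2\tau\leq C$. Now \eqref{quad} yields $D(h)=(\frac14+o(1))(2\pi)^d\tau(\ob_0)|B'|$, and the lower bound follows from \eqref{var}.

{\it Upper bound.} Take any $h$ with $D(h)=1$, so that $\norm{h}_{2,\ph}^2\leq1/\lambda$. Let $\mu$ be the restriction of $h\ph$ to $B_{(1+\varepsilon)R}$. By the Cauchy--Schwarz inequality and (C2), for all $\xi$,
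\begin{align}\label{trunc}
\Big|\inn{h,\phi_\xi}_{\ph}-\int\phi_\xi d\mu\Big|\leq R^{-1/2},\qquad\norm{\ft\mu}_\infty^2\leq e^{KR}.
\end{align}
In particular, $\int(\int\phi_\xi d\mu)^2d\nuh\leq1+o(1)$.

Let $\chi$ be the density of a sum of $R$ independent uniform vectors in $[-\varepsilon/\sqrt d,\varepsilon/\sqrt d]^d$. It is supported in $B_{\varepsilon R}$, and we define $\Gamma$ from its transform:
\begin{align}\label{mult}
\ft\chi(\ob)=\prod_{l=1}^d\sinc(\varepsilon\omega_l/\sqrt d)^R,\qquad \Gamma(\ob)\triangleq\ft\chi(\ob-\ob_0)+\ft\chi(\ob+\ob_0).
\end{align}
The real function $\Gamma$ is the transform of $2\chi(\xb)\cos(\ob_0^\top\xb)$. Since $\ft\chi\to0$ uniformly outside every neighborhood of the origin, and $\tau$ is even and uniformly continuous,
\begin{align}\label{peak}
\norm{\Gamma}_\infty\leq1+o(1),\qquad\Gamma(\ob_0)=1+o(1),\qquad\sup_{\ob}\Gamma(\ob)^2|\tau(\ob)-\tau(\ob_0)|=o(1).
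\end{align}
Moreover, $|\ft\chi(\ob)|\leq(\varepsilon\norm{\ob}/d)^{-R}$. Hence there is a constant $W$ such that $\int_{\norm{\ob}>W}\Gamma^2\leq e^{-KR}$ for all large $R$.

For $j=1,2$, define $u_j$ by $\ft u_j=\Gamma^j\ft\mu$. These are real square integrable functions supported in $B_{(1+3\varepsilon)R}$, so $\norm{\ft u_j}_\infty^2\leq CR^d\norm{\ft u_j}_2^2$. We also have $\int\phi_\xi u_j=\Gamma(\ob)^j\int\phi_\xi d\mu$. Applying \eqref{quad} to $u_j$ gives
\begin{align}\label{energy}
\int|\ft u_j|^2\tau\leq2+o(1)+CR^{-1}\norm{\ft u_j}_2^2.
\end{align}
By \eqref{trunc} and the choice of $W$,
$$
\norm{\ft u_1}_2^2\leq1+\Big(\min_{B_W}\tau\Big)^{-1}\int|\ft u_1|^2\tau.
$$
Together with \eqref{energy}, this shows that $\norm{\ft u_1}_2\leq C$ for large $R$, and hence $\norm{\ft u_2}_2\leq C$. Since $\ft u_2=\Gamma\ft u_1$, the last estimate in \eqref{peak} and \eqref{energy} now give the sharp bound
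$$
\tau(\ob_0)\norm{\ft u_2}_2^2\leq\int|\ft u_2|^2\tau+o(1)\norm{\ft u_1}_2^2\leq2+o(1).
$$
Finally, by the Cauchy--Schwarz inequality, Plancherel's identity and \eqref{half},
$$
\Big(\int\phi_{\xi_0}u_2\Big)^2\leq(1+o(1))\frac{|B_{(1+3\varepsilon)R}|}{(2\pi)^d\tau(\ob_0)}.
$$
By \eqref{trunc} and \eqref{peak}, the same bound holds for $\inn{h,\phi_{\xi_0}}_{\ph}^2$. Taking the supremum over $h$ completes the proof.
\end{proof}

\begin{lemma}\label{events}
Let Assumptions \ref{A1}--\ref{A2} hold, and fix $A\geq1$ and $\varepsilon\in(0,1/3)$. Put $\lambda_*=\max\{\lambda,1/N_0\}$ and $R=\lceil LV^{-1}(\log(1/\lambda_*))\rceil$. For every sufficiently small $\lambda_0$, with probability tending to one, the hypotheses of Lemma \ref{weyl} hold for all $\lambda\in[N_0^{-A},\lambda_0]$, with $K=AV(1/L)$.
\end{lemma}

\begin{proof}
Write $V_R=V(R/L)$. Subadditivity gives $e^{-V_R}\leq\lambda_*\leq Ce^{-V_R}$ and $V_R\leq RV(1/L)$. Thus $\lambda\geq\lambda_*^A\geq e^{-KR}$. We also have $e^{V_R}\leq CN_0$ and $V_R\geq cR^\gamma$. The integer $R$ therefore ranges between some $R_0$ and $C(\log N_0)^{1/\gamma}$, where $R_0$ can be made large by decreasing $\lambda_0$.

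Assumption \ref{A1} gives $V(rt)\leq r^\gamma V(t)$ for $r\leq1$, and the reverse inequality for $r\geq1$. For each $\eta'\in(0,1)$, the function $e^{-\eta'V(\norm{\xb}/L)}$ is integrable, so
\begin{align}\label{tail}
\P(\norm{\xb}\geq t)\leq C_{\eta'}e^{-(1-\eta')V(t/L)}.
\end{align}
For large $R$, the cubes in (C1) lie in $B_{(1-\varepsilon/2)R}$, and their volume is $R^{-d^2}=e^{-o(V_R)}$. Consequently, there is $\eta\in(0,1)$ such that, for all large $R$ and all these cubes,
$$
p(J)\geq e^{-(1-\eta)V_R},\qquad\P(\norm{\xb}>(1+\varepsilon)R)\leq e^{-(1+\eta)V_R}.
$$

The first inequality gives $N_0p(J)\geq cN_0^\eta$ and $p(J)/2\geq\lambda_*$. By the Chernoff bound, $\ph(J)\geq p(J)/2$ except with probability $\exp(-cN_0^\eta)$. The number of pairs $(R,J)$ is polylogarithmic in $N_0$, so a union bound proves (C1).

Next, consider the event that $\ph(\norm{\xb}>(1+\varepsilon)R)>e^{-V_R}/R$. By Markov's inequality, its probability is at most $Re^{-\eta V_R}$, which is summable over $R$ and is less than one for $R\geq R_0$. For each fixed $R\geq R_0$, the probability tends to zero by the law of large numbers. By dominated convergence, with probability tending to one none of these events occurs. This proves (C2) for $\lambda\geq1/N_0$. For $\lambda<1/N_0$, it shows that the empirical mass in (C2) is less than $1/N_0$, so this mass is zero.

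For (C3), cover $[-t,t]^d\times[0,2\pi)$ by $O(t^{2d+1})$ cubes of side $1/t$. Approximating a test function by a constant on each cube gives
$$
\E\,d_{\rm BL}(\nuh,\nu)\leq C\big(t^{-1}+(t^{2d+1}/M_0)^{1/2}\big).
$$
With $t=M_0^{1/(2d+3)}$, this is $o((\log N_0)^{-(d+2)/\gamma})$ by Assumption \ref{A2}. Markov's inequality finishes the proof.
\end{proof}

\subsection{The scores for widely spread inputs}
Write $k(\zb)=k(\mathbf{0},\zb)$ and $\sigma(\ob)=\frac12(2\pi)^d\tau(\ob)$, so that $k*\phi_\xi=\sigma(\ob)\phi_\xi$. Define
$$
g_\lambda(\sigma)=\frac12\int\frac{p}{\lambda+\sigma p},\qquad I_\lambda=\int\frac{p^2}{(\lambda+p)^2}.
$$

\begin{lemma}\label{wide}
Let $V(t)=t^\gamma$ with $\gamma\in(0,1]$, and fix $0<\delta<T$ and $A\geq1$. As $L\to\infty$,
$$
s(\xi)=g_\lambda(\sigma(\ob))+o(I_\lambda),
$$
uniformly over $\lambda\in(0,A]$, $\delta\leq\norm{\ob}\leq T$ and $b$.
\end{lemma}

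\begin{proof}
Abbreviate $\phi=\phi_\xi$ and $\sigma=\sigma(\ob)$. The number $\sigma$ lies in a fixed compact subset of $(0,\infty)$. Let $v=p/(\lambda+\sigma p)$, so that $\int v^2\asymp I_\lambda$. Put $h=\phi/(\lambda+\sigma p)$ and $r=\phi-(\Sigma+\lambda I)h$. Then
\begin{align}\label{resolvent}
s(\xi)=\inn{\phi,h}_p+\inn{h,r}_p+\inn{r,(\Sigma+\lambda I)^{-1}r}_p.
\end{align}
Since $\phi-\lambda h=\sigma\phi v$ and $\Sigma h=k*(\phi v)$, we have
$$
r(\xb)=\int k(\zb)\phi(\xb+\zb)\big(v(\xb)-v(\xb+\zb)\big)d\zb.
$$
Subadditivity gives $|\log p(\xb+\zb)-\log p(\xb)|\leq V(\norm{\zb}/L)$. Considering the two signs of this difference separately, we obtain
$$
|v(\xb)-v(\xb+\zb)|\leq\big(e^{V(\norm{\zb}/L)}-1\big)\frac{\lambda p(\xb)}{(\lambda+\sigma p(\xb))^2}.
$$
Therefore $|r|\leq\eta_L\lambda v/(\lambda+\sigma p)$, where $\eta_L=\int k(\zb)(e^{V(\norm{\zb}/L)}-1)d\zb\to0$. The last two terms of \eqref{resolvent} are bounded in absolute value by $\eta_L\int v^2$ and $\norm{r}_{2,p}^2/\lambda\leq\sigma^{-1}\eta_L^2\int v^2$. The first term equals
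$$
\int\phi^2v=g_\lambda(\sigma)+\tfrac12\re\big(e^{2ib}\,\ft v(2\ob)\big).
$$

It remains to show that $\ft v(2\ob)=o(I_\lambda)$. Translation by $\zb=\pi\ob/(2\norm{\ob}^2)$ changes the sign of $e^{2i\ob^\top\xb}$. For $u\in\{v,pv\}$, it changes $\log u$ by at most $2V(\norm{\zb}/L)=o(1)$. Thus
\begin{align}\label{shift}
|\ft u(2\ob)|\leq\frac12\int|u(\xb+\zb)-u(\xb)|d\xb=o(1)\int u.
\end{align}

Suppose first that $\lambda\leq p(\mathbf{0})$, and write $\lambda=p(\mathbf{0})e^{-t^\gamma}$. Then $v(\xb)\asymp\min\{1,\exp(t^\gamma-\norm{\xb/L}^\gamma)\}$. The right-hand side is at least $1/e$ when $\norm{\xb/L}\leq1+t$, and at most $\exp(-\norm{\xb/L}^\gamma/2)$ when $\norm{\xb/L}\geq2^{1/\gamma}t$. Hence $\int v\leq CL^d(1+t)^d\leq C\int v^2$, and \eqref{shift} suffices.

Suppose next that $p(\mathbf{0})<\lambda\leq A$. Then $v\asymp p/\lambda$ and $I_\lambda\asymp L^{-d}\lambda^{-2}$. Write $v=p/\lambda-\sigma pv/\lambda$. The second term contributes $o(I_\lambda)$ by \eqref{shift}. The function $e^{-\norm{\xb}^\gamma}$ is a scale mixture of Gaussians, so its Fourier transform is positive, radially decreasing and integrable. Such a function is $o(\norm{\ob}^{-d})$ at infinity. Hence $\ft p(2\ob)/\lambda=o(L^{-d})/\lambda=o(I_\lambda)$, because $\lambda\leq A$.
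\end{proof}

\begin{lemma}\label{lln}
Fix $p$ with a finite second moment. As $N_0,M_0\to\infty$, we have $\sh\to s$ in probability, uniformly over $\xi$ in a bounded set and $\lambda$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\Sigma'$ be the integral operator of $k$ on $L^2(\ph)$. Its expected squared Hilbert--Schmidt distance to $\int\phi_\xi\otimes\phi_\xi\,d\nuh$ is at most $1/M_0$. By the resolvent identity, we may therefore replace $\sh$ by $s'(\xi)=\inn{\phi_\xi,(\Sigma'+\lambda I)^{-1}\phi_\xi}_{\ph}$. In the reproducing kernel Hilbert space of $k$, put $k_\xb=k(\xb,\cdot)$, $\widehat z=\int\phi_\xi(\xb)k_\xb\,d\ph$ and $\widehat C=\int k_\xb\otimes k_\xb\,d\ph$. The Woodbury identity gives
$$
\lambda s'(\xi)=\norm{\phi_\xi}_{2,\ph}^2-\inn{\widehat z,(\widehat C+\lambda I)^{-1}\widehat z}.
$$
The same formula holds for $s$ with $p$ in place of $\ph$. The law of large numbers in Hilbert spaces gives convergence for each $(\xi,\lambda)$. The functions $s'$ are Lipschitz in $(\xi,\lambda)$ with constant $C(1+\int\norm{\xb}^2d\ph)^{1/2}$, and likewise for $s$. The convergence is therefore uniform.
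\end{proof}

\subsection{Proof of Theorem \ref{gap}}
Let $\mathcal{I}=\{\delta\leq\norm{\ob}\leq a-\delta\}$ and $\mathcal{O}=\{a-\delta/2\leq\norm{\ob}\leq T\}$, with $T$ so large that $\P(\ob\in\mathcal{O})>\alpha$. With probability tending to one, more than $M$ features of the pool have their frequency in $\mathcal{O}$. It then suffices to prove
\begin{align}\label{order}
\sup_{\ob\in\mathcal{I},\,b}\sh(\ob,b)<\inf_{\ob\in\mathcal{O},\,b}\sh(\ob,b).
\end{align}
Since $\min_{\mathcal{I}}\tau>\max_{\mathcal{O}}\tau$, we can choose $\varepsilon\in(0,1/3)$ with
\begin{align}\label{eps}
(1+3\varepsilon)^d\max_{\mathcal{O}}\tau<(1-\varepsilon)^d\min_{\mathcal{I}}\tau.
\end{align}
Lemmas \ref{weyl} and \ref{events} then give \eqref{order} for all $\lambda\in[N_0^{-A},\lambda_0]$, provided $\lambda_0$ is small enough.

Now let $V(t)=t^\gamma$. For $\sigma$ in a compact subset of $(0,\infty)$, we have $-g_\lambda'(\sigma)\geq cI_\lambda$, with $c$ independent of $L$ and $\lambda$. By Lemma \ref{wide}, for $L\geq L_0$ and all $\lambda\in(0,A]$, the population scores on $\mathcal{O}$ exceed those on $\mathcal{I}$ by at least $cI_\lambda\geq cI_A>0$. Fix such an $L$, and take the $\lambda_0$ found above. Lemma \ref{lln} gives \eqref{order} on the remaining range $[\lambda_0,A]$. \qed

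\subsection{Functions with a spectral gap}
The next lemma is Ingham's construction \cite{ingham}. We include the short proof.

\begin{lemma}\label{ing}
Let Assumption \ref{A1} hold with $\int_1^\infty V(t)t^{-2}dt<\infty$. For every $\rho>0$, there is a symmetric probability distribution supported in $B_\rho$ whose characteristic function $\psi$ satisfies $|\psi|\leq Cp$.
\end{lemma}

\begin{proof}
Define $t_j$ by $V(t_j/L)=j$. Then $\sum_{j\geq1}1/t_j=\int_0^\infty\lfloor V(t/L)\rfloor t^{-2}dt<\infty$. Choose $j_0$ with $e\sqrt d\sum_{j>j_0}1/t_j<\rho$, and set
$$
\psi(\xb)=\prod_{l=1}^d\prod_{j>j_0}\sinc(ex_l/t_j).
$$
This is the characteristic function of a sum of independent uniform variables that stays in $B_\rho$. Each factor with $t_j\leq|x_l|$ has modulus at most $1/e$, and for each $l$ there are at least $V(|x_l|/L)-j_0-1$ such factors. Finally, $\sum_lV(|x_l|/L)\geq V(\norm{\xb}/L)$.
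\end{proof}

\begin{theorem}\label{beur}(Beurling; see \cite[Ch.~VII]{koosis})
Let $\mu$ be a finite complex measure on $\R$ with $\int_0^\infty(1+t^2)^{-1}\log|\mu|([t,\infty))\,dt=-\infty$. If $\ft\mu$ vanishes on a set of positive Lebesgue measure, then $\mu=0$.
\end{theorem}

\subsection{Proof of Theorem \ref{threshold}}
\subsection*{The convergent case}
Apply Theorem \ref{gap} with $\delta=a/4$, and take $\psi$ from Lemma \ref{ing} with $\rho=a/8$. Let $u(\xb)=\psi(\xb)\cos(\ob_0^\top\xb)$, where $\norm{\ob_0}=a/2$. Then $\ft u$ is continuous, non-negative, not identically zero, and supported in $\{3a/8\leq\norm{\ob}\leq5a/8\}$. On the event of Theorem \ref{gap}, every linear combination $g$ of retained features satisfies $\int ug=0$. Since $|u|\leq Cp$,
$$
C\norm{f-g}_{1,p}\geq\int u(f-g)=\int\ft u\,\beta\tau>0.
$$
The right-hand side does not depend on the sample, the pool or $\lambda$.

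\subsection*{The divergent case}
By \eqref{tail}, the hypothesis of (ii) implies \eqref{logint}, so we prove the general statement. Realize the pools as initial segments of one i.i.d. sequence. Almost surely, $\nuh\to\nu$ weakly, and we fix such a realization.

Suppose that, along a subsequence, there are sets $S\subset[M_0]$ with $|S|\geq\alpha M_0/2$ whose span is at $L^2(p)$ distance at least $\varepsilon>0$ from $f$. Choose unit vectors $h_S$ orthogonal to these spans with $\inn{h_S,f}_p\geq\varepsilon$. The measures $M_0^{-1}\sum_{m\in S}\delta_{\xi_m}$ are dominated by $\nuh$, so they are tight. Along a further subsequence, they converge weakly to a measure $\nu'\leq\nu$ of mass at least $\alpha/2$, and $h_S$ converges weakly to some $h$ with $\inn{h,f}_p\geq\varepsilon$.

Every $\xi$ in the support of $\nu'$ is a limit of points $\xi_m$ with $m\in S$, and $\xi\mapsto\phi_\xi$ is continuous into $L^2(p)$. Hence, with $H=\ft{hp}$,
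$$
\re\big(e^{ib}H(\ob)\big)=\inn{h,\phi_\xi}_p=0
$$
on this support, which has positive Lebesgue measure. If $H(\ob)\neq0$, the equation has only finitely many solutions $b\in[0,2\pi]$. By Fubini's theorem, the zero set $Z$ of $H$ has positive measure.

On a line parallel to a coordinate axis, $H$ is the Fourier transform of a complex measure on $\R$ whose variation on $[t,\infty)$ is at most $\P(\norm{\xb}\geq t)^{1/2}$. By \eqref{logint} and Theorem \ref{beur}, such a line either lies in $Z$ or meets $Z$ in a null set. Applying Fubini's theorem to one coordinate after another, we find that $Z$ contains $\R^j\times Z_j$ with $Z_j$ of positive measure for each $j<d$, and finally that $Z=\R^d$. Thus $h=0$, a contradiction. \qed

\subsection{Proof of Corollary \ref{floor}}
The Fourier transform of $f=k(\mathbf{0},\cdot)$ is proportional to $\tau$, and
$$
\varrho\triangleq\frac{\int_{B_a}\tau^2}{\int\tau^2}=\P(\norm{\ob}<\sqrt2\,a).
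$$
Approximate $\tau\mathbf{1}_{B_a}$ in $L^2$ by a smooth, real, even function $\ft u_0$ supported in $\{2\delta\leq\norm{\ob}\leq a-2\delta\}$, for some small $\delta$. Take $\psi$ from Lemma \ref{ing} for $L=1$, and put $u=u_0\psi$. As $\rho\to0$, we have $|\psi|\leq1$ and $\psi\to1$ pointwise, so $u\to u_0$ in $L^2$. We can thus fix $u$, independently of $L$, such that $\ft u$ is supported in $\{\delta\leq\norm{\ob}\leq a-\delta\}$, $|u(\xb)|\leq Ce^{-V(\norm{\xb})}$, and
$$
\Big(\int uf\Big)^2>(\varrho-\varepsilon)\int u^2\int f^2.
$$
For large $L$, Theorem \ref{gap} applies with $\lambda_0=A$. On its event, $u$ annihilates all retained features, and the Cauchy--Schwarz inequality gives
$$
\frac{\Er_2(\infty)^2}{\norm{f}_{2,p}^2}\geq\frac{(\int uf)^2}{\int u^2e^{V(\norm{\xb}/L)}\,\int f^2e^{-V(\norm{\xb}/L)}}.
$$
As $L\to\infty$, the denominator tends to $\int u^2\int f^2$ by dominated convergence. \qed

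\subsection{Proof of Theorem \ref{critical}}
\subsection*{The limiting problem}
The sets $S$ and $\{m:\norm{\ob_m}>a\}$ both have size $(\alpha+o(1))M_0$ in probability. Since Theorem \ref{gap} holds for every $\delta$, their symmetric difference has size $o(M_0)$ in probability. By the law of large numbers,
$$
\Sigma_S\triangleq\frac1M\sum_{m\in S}\phi_{\xi_m}\otimes\phi_{\xi_m}\ \longrightarrow\ \Sigma_a\triangleq\E\big[\phi_\xi\otimes\phi_\xi\,\big|\,\norm{\ob}>a\big]
$$
in probability, in the operator norm on $L^2(p)$. The square roots converge as well. The class in \eqref{Er} is the image of the unit ball under $F\Sigma_S^{1/2}$. Hence $\Er_q(F)$ converges to the $L^q(p)$ distance $\mathcal{E}_q(F)$ from $f$ to the image of the unit ball under $F\Sigma_a^{1/2}$.

Let $q'$ be the conjugate exponent of $q$, and write $H=\ft{hp}$. By the Hahn--Banach theorem,
\begin{align}\label{dual}
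\mathcal{E}_q(F)=\sup_{\norm{h}_{q',p}\leq1}\Big\{\int(\re H)\beta\tau-F\,t(h)\Big\},\qquad t(h)^2=\frac1{2\alpha}\int_{\norm{\ob}>a}|H|^2\tau.
\end{align}

For $w>0$ and $|\im z|\leq w$, define
$$
\zeta_w(z)=\frac{\cosh(\pi z/2w)}{\cosh(\pi a/2w)},\qquad U_w(z)=\re\arccos\zeta_w(z).
$$
We have $\re\zeta_w\geq0$, with equality on the two edges of the strip. Also, $\zeta_w(z)\in[1,\infty)$ exactly on the slits $\{z\in\R:|z|\geq a\}$. Therefore $U_w$ is continuous with values in $[0,\pi/2]$, vanishes on the slits, equals $\pi/2$ on the edges, and is harmonic elsewhere. Its maximum on $[-a,a]$ is
$$
U_w(0)=\arctan\sinh(\pi a/2w).
$$
With $w_*=1/(qL)$, the claimed exponent is $\kappa_q=\pi/(2U_{w_*}(0))-1$.

\subsection*{Bounding $\mathcal{E}_q$ from below}
Fix $w>w'>w_*$ and a small $\varepsilon>0$. For real $n>0$, let $P_n(z)=\cosh(n\arccos\zeta_w(z))$. The two boundary values of $\arccos$ on $[1,\infty)$ differ only in sign, so $P_n$ is even and analytic on the whole open strip. It satisfies $|P_n|\leq e^{nU_w}$ there, and $P_n\geq\frac12e^{nU_w}$ on $(-a,a)$.

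For $\zb\in\mathbb{C}^d$ we have $|\im\sqrt{\zb^\top\zb}|\leq\norm{\im\zb}$. Consequently,
$$
H_n(\zb)=P_n\big(\sqrt{\zb^\top\zb}\big)e^{-\zb^\top\zb}
$$
is analytic for $\norm{\im\zb}<w$, and it is real and even on $\R^d$. Let $u_n$ be its inverse Fourier transform. Shifting the contour by $w'$ along the direction of $\xb$ gives $|u_n(\xb)|\leq Ce^{n\pi/2}e^{-w'\norm{\xb}}$. Since $w'>1/(qL)$, the function $h_n=u_n/p$ satisfies $\norm{h_n}_{q',p}\leq Ce^{n\pi/2}$.

Outside $B_a$ we have $|H_n|\leq1$, so $t(h_n)\leq1$. Inside $B_a$ the function $H_n$ is positive. Integrating over a small neighborhood of the origin gives
$$
\int H_n\beta\tau\geq c_\varepsilon e^{n(U_w(0)-\varepsilon)}-1.
$$
For large $F$, choose $n$ so that the right-hand side equals $2F$. Substituting $h_n/\norm{h_n}_{q',p}$ in \eqref{dual}, we obtain
$$
\mathcal{E}_q(F)\geq cFe^{-n\pi/2}\geq cF^{1-\pi/(2(U_w(0)-\varepsilon))}.
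$$

\subsection*{Bounding $\mathcal{E}_q$ from above}
Fix $w<w_*$ and $\varepsilon\in(0,1)$. Let $\norm{h}_{q',p}\leq1$ and $t=t(h)$. Since $|H|\leq1$ on $\R^d$, we have $t\leq1$. By H\"older's inequality, $H$ is analytic for $\norm{\im\zb}<w_*$ and bounded by $(\E e^{qw\norm{\xb}})^{1/q}<\infty$ for $\norm{\im\zb}\leq w$. If $t=0$, analyticity gives $H=0$, so assume $t>0$.

The function $G(\zb)=H(\zb)e^{-\zb^\top\zb/4}$ is bounded on the same closed tube, and $\int_{\norm{\ob}>a}|G|^2\leq Ct^2$. By Cauchy's estimates, each derivative of $G$ is bounded on $\R^d$. All these bounds are uniform in $h$.

A point $\ob$ with $\norm{\ob}\geq a$ lies in a closed ball of any prescribed radius $\rho\leq1$ contained in $\{\norm{\cdot}\geq a\}$. On this ball, compare $G$ with its Taylor polynomial of degree $j-1$, and use the equivalence of norms on polynomials of that degree. This gives
$$
|G(\ob)|\leq C_j\big(\rho^{-d/2}t+\rho^j\big).
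$$
Taking $\rho=t^{1/(j+d/2)}$ with $j$ large, we get $|G(\ob)|\leq Ct^{1-\varepsilon}$ for all $\norm{\ob}\geq a$.

For a real unit vector $\mathbf{e}$, the function $z\mapsto\log|G(z\mathbf{e})|$ is subharmonic and bounded above on the strip. Apply the maximum principle on the strip minus the slits. Boundedness allows us to ignore the point at infinity, and we obtain
$$
\log|G(z\mathbf{e})|\leq\log C+(1-\varepsilon)\Big(1-\frac2\pi U_w(z)\Big)\log t.
$$
Hence $|G|\leq Ct^\vartheta$ on $\R^d$, where $\vartheta=(1-\varepsilon)(1-2U_w(0)/\pi)\in(0,1)$. As $e^{\norm{\ob}^2/4}\tau(\ob)$ is integrable, \eqref{dual} gives
$$
\mathcal{E}_q(F)\leq\sup_{t\geq0}\,(Ct^\vartheta-Ft)\leq CF^{-\vartheta/(1-\vartheta)}.
$$

\subsection*{Finishing the proof}
Let $\varepsilon\to0$ and $w\to w_*$ in the two bounds. Both exponents tend to $-\kappa_q$. Since $\mathcal{E}_q$ is non-increasing and is positive for large $F$, it is positive for every finite $F$. \qed

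\subsection{Proof of Proposition \ref{bounded}}
Take $\delta=a/4$ and $K=1$, and choose $T$ and $\varepsilon$ as in the proof of Theorem \ref{gap}, so that \eqref{eps} holds. For large $R$, the cubes in (C1) lie in $B_R$ and have probability $R^{-d^2}/|B_R|\geq2R^{-(d+1)^2}$. For fixed $R$, conditions (C1) and (C3) thus hold with probability tending to one, and (C2) is trivial. By Lemma \ref{weyl}, the inequality \eqref{order} holds throughout the stated range of $\lambda$. With probability tending to one, no retained frequency satisfies $a/4\leq\norm{\ob}\leq3a/4$.

Take $\chi$ and $\Gamma$ from \eqref{mult} with $\norm{\ob_0}=a/2$, and let $u(\xb)=2\chi(\xb)\cos(\ob_0^\top\xb)$. Since $R$ is even, $\ft\chi\geq0$, and so
$$
\norm{\chi}_\infty=\chi(\mathbf{0})=(2\pi)^{-d}\int\ft\chi\geq1/|B_R|.
$$
Both the supremum and the integral of $\ft\chi$ outside $B_{a/4}$ are at most $Ce^{-c_1R}$ for some $c_1>0$. It follows that $\int uf=\frac12\int\Gamma\tau\geq c_2\chi(\mathbf{0})$ for large $R$, and that $|\int u\phi_{\xi_m}|\leq Ce^{-c_1R}$ for $m\in S$. The coefficients in \eqref{Er} satisfy $\sum_m|\theta_m|\leq F$, and $|u|\leq2\chi(\mathbf{0})|B_R|\,p$. Therefore
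$$
\Er_1(F)\geq\frac{c_2\chi(\mathbf{0})-CFe^{-c_1R}}{2\chi(\mathbf{0})|B_R|}.
$$
For $F\leq e^{c_1R/2}$ and large $R$, this is at least $c_2/(4|B_R|)$. Since $\norm{f}_{1,p}\leq C/|B_R|$, the claim follows. \qed

\end{document}
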